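# The Price of Removing Negative Curvature from Random k-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphs of random $k$-SAT formulas are negatively curved, and Graph Neural Network (GNN) solvers do better once these graphs are rewired to be flatter. Rewiring, however, changes the formula. We study what flattening costs when the solutions must be preserved. We allow any re-encoding by constraints on at most $w$ variables, with any number of auxiliary variables. Let $D=\lfloor w/2\rfloor$, and fix a clause density between $1$ and the satisfiability threshold. We prove that, with high probability, every encoding whose factor graph has $S$ edges, $B$ of them with negative Balanced Forman Curvature, satisfies $(B+1)S^{D-1}=\Omega(N^D)$. At width 3, linearly many negative edges therefore survive at any size. At every width $w\ge4$, a matching construction shows that removing all of them costs size $\Theta(N^{D/(D-1)})$. At widths 4 and 5 we determine the whole trade-off between size and average negative curvature, up to a logarithmic factor.

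## 1 Introduction

A GNN-based solver for the Boolean Satisfiability Problem (SAT) passes messages along a graph that joins clauses to their literals or variables. Topping et al. [16] linked edges of negative Balanced Forman Curvature (BFC) to oversquashing, the loss of long-range information in such networks. Skenderi [15] proved that the BFC of a typical edge of a random $k$-SAT formula tends to $2/k-2$ as the clause density grows, and observed that trained solvers improve markedly when their inputs are rewired to raise the curvature.

As noted in [15], this rewiring alters the constraints, and changing the curvature in a way that respects the SAT problem is left open there. A natural way to do so is to re-encode the formula, which may introduce new variables and discard the original graph altogether. How much negative curvature can a re-encoding remove, and at what cost?

We answer with a lower bound that holds for all encodings of bounded width and uses no complexity assumption. Its main ingredient is a separator theorem: a factor graph of width $w$ with $S$ edges, $B$ of them negatively curved, has treewidth $O((B+1)^{1/D}S^{1-1/D})$, where $D=\lfloor w/2\rfloor$. For $D=2$ this has the form of the $O(\sqrt{gn})$ separator theorem for genus $g$ [6], with negative edges in place of handles. We then construct encodings on tori and square-tiled surfaces. They match the lower bound at $B=0$ for every $w\ge4$, and along the whole trade-off, up to logarithms, for $w\in\{4,5\}$.

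The closest geometric results concern Ollivier curvature, for which non-negativity is a weaker hypothesis. Salez [13] ruled out expanders even when a vanishing fraction of edges is negative. For maximum degree $\Delta$ and no negative edges, Bai, Cheng and Hua [3] found the sharp growth exponent $\lfloor\Delta/2\rfloor$ for bipartite graphs. Zhao [18] extended it to spheres and to all graphs, and Bai and Cheng [2] proved volume doubling for triangle-free graphs. Hehl and Münch [7] bounded the first Betti number by the size of the negatively curved part. Our separator theorem is specific to the BFC. It is quantitative for every $B$, and it puts no bound on how often a variable occurs.

## 2 Background

### 2.1 Random k-SAT and Its Encodings

A random $k$-SAT formula $\Phi$ has $N$ variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each clause has $k$ distinct uniformly chosen variables with uniform signs. The threshold $\alpha_c(k)$ is the supremum of the densities at which $\Phi$ is satisfiable with high probability (w.h.p.) as $N\to\infty$.

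A *width-$w$ encoding* of $\Phi$ is a conjunction $\Psi(x,y)$ of Boolean constraints, each on at most $w$ variables, such that for all $x$,
$$\Phi(x)\iff\exists y\ \Psi(x,y).$$
The constraints are arbitrary, so formulas in Conjunctive Normal Form (CNF) are a special case.

### 2.2 Graph Representations

The *factor graph* of $\Psi$ joins each constraint to its variables. We say that it has width $w$ if all constraint nodes have degree at most $w$. The *Literal-Clause Graph* (LCG) analyzed in [15] instead has two unconnected nodes for $x$ and $\neg x$. Merging them gives the factor graph.

### 2.3 Ricci Curvature of Bipartite Graphs

Write $d_u$ for the degree and $S_1(u)$ for the neighborhood of a node $u$. For an edge $uv$ of a simple bipartite graph, let $H_{uv}$ be the bipartite graph induced between $S_1(u)\setminus\{v\}$ and $S_1(v)\setminus\{u\}$. Its edges correspond to the 4-cycles through $uv$. Let $\sharp$ be its number of non-isolated nodes and $\gamma$ its maximum degree. The BFC [16] is $0$ if $\min\{d_u,d_v\}=1$, and otherwise
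$$\kappa(u,v)=\frac2{d_u}+\frac2{d_v}-2+\frac{\sharp}{\gamma\max\{d_u,d_v\}},\tag{1}$$
where the last term is $0$ if $H_{uv}$ has no edges.

## 3 Curvature of Encodings and Its Relationship with Size

**Setting and Notation.** We fix $k,w\ge3$ and $1<\alpha<\alpha_c(k)$, and put $D=\lfloor w/2\rfloor$. The letters $c,C$ denote positive constants that depend only on these parameters. The *size* $S$ of an encoding is the number of edges of its factor graph $G$, and $B$ is the number of *negative* edges, those with $\kappa<0$. The average negative curvature is
$$\kappa^-(G)=\frac1S\sum_{uv}\max\{-\kappa(u,v),0\}.$$
We use the negative part because a signed average can be cancelled by appending unrelated 4-cycles, which have $\kappa=1$. Proofs are in the appendix.

**Graph Model.** We work with the factor graph, since on the LCG the question has a trivial answer.

**Proposition 3.1.** *Every $k$-CNF formula with $n$ literal occurrences has a CNF encoding of width $k$, with at most $5n$ literal occurrences, whose LCG has $\kappa=0$ on every edge.*

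This encoding hides the dependencies in the link between $x$ and $\neg x$, which the LCG omits and a solver has to use. Once the link is present, curvature restricts the global shape of the graph.

**Few negative edges force thin layers.** Let $Z$ be the set of constraint nodes incident to a negative edge, or any single constraint node if $B=0$. Let $L_t$ be the set of nodes at distance $t$ from $Z$.

**Theorem 3.2.** *In a connected factor graph of width $w$ and minimum degree at least 2, for all $t\ge1$,*
$$|L_t|\le C\min\{(B+1)\,t^{D-1},\ S/t\}\le C\,(B+1)^{1/D}S^{1-1/D}.$$
*Consequently, every factor graph of width $w$ has treewidth $O((B+1)^{1/D}S^{1-1/D})$.*

The bound on the largest layer is sharp for every $w$. Take the $D$-dimensional grid torus of side $jr$, with $j\ge2$ and $r\ge6$ even, and let the even sites be variables. Join one new variable, through binary clauses, to the $j^D$ sites whose coordinates are multiples of $r$. Then $S=\Theta(j^Dr^D)$, $B=O(j^D)$, and the diameter is $O(r)$. Some layer therefore has $\Omega(j^Dr^{D-1})$ nodes.

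**The lower bound.** Auxiliary variables can greatly reduce the treewidth of a formula, so expansion of the graph of $\Phi$ is not enough for our purpose. We need a statement about its solutions.

**Lemma 3.3.** *W.h.p. the factor graph of every width-$w$ encoding of $\Phi$ has treewidth at least $cN$.*

Combining the two statements gives our main result.

**Theorem 3.4.** *W.h.p. every width-$w$ encoding of $\Phi$ satisfies*
$$(B+1)\,S^{D-1}\ge cN^{D}.$$
*If $w\ge4$, its factor graph also has a component of diameter at least $c\,(N/(B+1))^{1/(D-1)}$.*

**Consequences for Message Passing.** The two cases tested in [15] behave differently. A random 3-SAT formula rewritten as any other 3-CNF keeps $\Omega(N)$ negative edges, so its average curvature can only be diluted. A width-4 encoding can avoid negative edges, but it then has $\Omega(N^2)$ edges, and messages need $\Omega(N)$ rounds to cross it. Removing the local bottlenecks thus creates long distances.

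## 4 Constructions

### 4.1 Flat and Almost Flat Encodings

The following upper bounds hold for all formulas.

**Theorem 4.1.** *Every CNF formula with $n$ literal occurrences has:*

1. *for each fixed $D\ge2$, an encoding of width $2D$ and size $O(n^{D/(D-1)})$ with $\kappa=0$ on every edge;*
2. *for each $2\le b\le n$, an encoding of width 4 and size $O(n^2\log^2 b\,/\,b)$ with $O(b)$ negative edges.*

Each constraint in these encodings is a single clause together with fixed values for some of its variables. They are plain CNF formulas if the fixed values are supplied as node features. The layouts follow the ideas of three-dimensional circuit layout [9] and of drawing graphs on surfaces with few crossings [14].

### 4.2 The Price of a Given Average Curvature

Let $S_w(\varepsilon)$ be the least size of a width-$w$ encoding of $\Phi$ with $\kappa^-(G)\le\varepsilon$.

**Corollary 4.2.** *W.h.p. the following bounds hold up to constant factors, simultaneously for all $\varepsilon$. Moreover, no width-3 encoding has $\kappa^-(G)=0$.*

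| Width | Range | Lower bound on $S_w(\varepsilon)$ | Upper bound |
|---|---|---|---|
| $3$ | $0<\varepsilon\le1$ | $N/\varepsilon$ | $N/\varepsilon$ |
| $4,5$ | $N^{-2}\le\varepsilon\le1$ | $N\varepsilon^{-1/2}$ | $N\varepsilon^{-1/2}\log N$ |
| $\ge6$ | $N^{-D/(D-1)}\le\varepsilon\le1$ | $N\varepsilon^{-1/D}$ | $\min\{N\varepsilon^{-1/2}\log N,\ N^{D/(D-1)}\}$ |
| $\ge4$ | $0\le\varepsilon\le N^{-D/(D-1)}$ | $N^{D/(D-1)}$ | $N^{D/(D-1)}$ |

In particular, at no fixed width can encodings of linear size have vanishing average negative curvature.

## 5 Conclusions

**Practical Takeaways and Future Work.** Removing all negative curvature while preserving solutions increases the size of a random formula polynomially, with an exponent fixed by the constraint width. Two questions remain open besides the logarithmic gap. For $w\ge6$, our bounds do not match at intermediate $\varepsilon$. For $w\ge4$, the lower bounds apply to CNF encodings in which every clause, including each unit clause, has its own node, but we do not show that they are attained in this narrower class.

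**Closing Remarks.** The negative curvature found in [15] was a property of one graph of a random formula. Theorem 3.4 shows that the solution set forces it on the factor graph of every compact encoding of bounded width.

## References

[1] N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*, 1994.

[2] S. Bai, H. Cheng. Graphs with nonnegative Ollivier–Ricci curvature and finitely many triangles are volume doubling. arXiv:2612.20944.

[3] S. Bai, H. Cheng, B. Hua. Bounded-degree graphs with nonnegative Ollivier–Ricci curvature have polynomial volume growth. arXiv:2612.08697.

[4] V. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[5] R. Diestel. *Graph Theory.* Springer, 5th edition, 2017.

[6] J. Gilbert, J. Hutchinson, R. Tarjan. A separator theorem for graphs of bounded genus. *J. Algorithms*, 1984.

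[7] M. Hehl, F. Münch. Betti number estimates for non-negatively curved graphs. arXiv:2503.11222.

[8] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs.* Wiley, 2000.

[9] F. T. Leighton, A. Rosenberg. Three-dimensional circuit layouts. *SIAM J. Comput.*, 1986.

[10] D. Lichtenstein. Planar formulae and their uses. *SIAM J. Comput.*, 1982.

[11] S. Mengel, R. Wallon. Graph width measures for CNF-encodings with auxiliary variables. arXiv:1905.05290.

[12] F. Münch, R. Wojciechowski. Ollivier Ricci curvature for general graph Laplacians. *Adv. Math.*, 2019.

[13] J. Salez. Sparse expanders have negative curvature. *Geom. Funct. Anal.*, 2022.

[14] F. Shahrokhi, L. Székely, O. Sýkora, I. Vrťo. Drawings of graphs on surfaces with few crossings. *Algorithmica*, 1996.

[15] G. Skenderi. A geometric perspective on the difficulties of learning GNN-based SAT solvers. arXiv:2508.21513.

[16] J. Topping, F. Di Giovanni, B. Chamberlain, X. Dong, M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.

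[17] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 1984.

[18] S. Zhao. Sharp growth exponents for graphs with nonnegative Lin–Lu–Yau curvature. arXiv:2612.33406.

## A Appendix

The appendix has three parts:

1. Appendix A.1 describes the edges of non-negative BFC.
2. Appendix A.2 proves the statements of Section 3.
3. Appendix A.3 proves the statements of Section 4.

### A.1 Edges of non-negative curvature

**Lemma A.1.** *Let $uv$ be an edge of a bipartite graph with $2\le m=d_u\le d_v=m'$ and $\kappa(u,v)\ge0$. Then one of the following holds:*

- *(a) $H_{uv}$ is a matching that misses at most one node on each side;*
- *(b) $(m,m')=(2,4)$ and $H_{uv}$ has exactly one edge;*
- *(c) $m'=3$ and $H_{uv}$ has no isolated node.*

*In all cases, the uniform distributions on $S_1(u)$ and $S_1(v)$ have a coupling supported on adjacent pairs.*

The last assertion is the bipartite form of the comparison with Ollivier curvature in [16].

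*Proof.* Suppose $H_{uv}$ is a matching with $\nu\ge0$ edges. By (1), $\kappa\ge0$ is equivalent to
$$m'-1-\nu\le m'/m.\tag{2}$$
If $m'<2m$, this gives (a). Otherwise $\nu\le m-1$ gives $m'-m\le m'/m\le m'/2\le m'-m$. Equality holds throughout, which is (b).

Suppose $\gamma\ge2$. Since $\sharp\le m+m'-2$,
$$\kappa\le\frac2m+\frac{m+2}{2m'}-\frac32\le\frac3m-1.$$
Thus $m\le3$, and $m=3$ forces equality, which is (c). If $m=2$, the edges of $H_{uv}$ form a star and $\kappa=(3+1/\gamma)/m'-1$. This forces $m'=3$ and $\gamma=2$, again (c).

In each case $H_{uv}$ contains a matching whose size $\nu$ satisfies (2). In case (c), any single edge will do. Put mass $1/m'$ on each matched pair. The mass left on $S_1(u)\setminus\{v\}$ is $1-1/m-\nu/m'$, which is at most $1/m'$ by (2). Pair it with $u\in S_1(v)$. Pair the mass of $v\in S_1(u)$ with whatever remains on $S_1(v)$. ∎

In cases (a) and (c), $H_{uv}$ contains a matching that misses at most one node on each side, so $m'\le m+1$. In a factor graph of width $w$, both endpoints therefore have degree at most $\Delta:=w+1$ in all three cases.

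**Lemma A.2.** *In a factor graph of width $w$, every negative edge has $\kappa\le-c$.*

*Proof.* Its degrees $m\le m'$ satisfy $2\le m\le w$. The graph $H_{uv}$ has at most $\gamma(m-1)$ edges, so $\sharp\le2\gamma(m-1)$ and $\kappa\le-1+2w/m'$. This is at most $-1/2$ when $m'\ge4w$. For $m'<4w$, (1) takes finitely many values. ∎

### A.2 Proofs

#### Proposition 3.1 (flat LCGs at linear size)

*Proof.* For a literal $\ell$ with $m$ occurrences, take new variables $a_1,\dots,a_m,b_2,\dots,b_m$ and write $b_1=\ell$. Replace the $i$-th occurrence by $a_i$. Add the clauses $\neg a_i\vee b_i$ for $i\le m$ and $\neg b_{i+1}\vee b_i$ for $i<m$. Each $a_i$ implies $\ell$, and all the new variables can be set equal to $\ell$, so this is an encoding.

Only the literals $b_i$ occur more than once. They occur at most twice, in binary clauses whose other literal occurs once. Every edge thus has an endpoint of degree 1, or has degrees $(2,2)$ and lies on no 4-cycle. In both cases $\kappa=0$. ∎

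#### Theorem 3.2 (thin layers)

*Proof.* Put $b=|Z|\le B+1$. Constraints lie in even layers and variables in odd layers, and every negative edge joins $L_0$ to $L_1$. Lemma A.1 therefore applies to every edge with an endpoint in a layer $t\ge2$. In particular, $|L_1|\le wb$, and there are at most $w\Delta b$ edges between $L_1$ and $L_2$.

Call the neighbors of $u\in L_t$ in $L_{t-1}$ its *parents*, and those in $L_{t+1}$ its *children*. Let $p(u)$ be the number of parents and $q(u)=p(u)/d_u$.

Let $v$ be a child of $u\notin L_0$, and draw $(X,Y)\in S_1(u)\times S_1(v)$ from the coupling of Lemma A.1. Since $X$ and $Y$ are adjacent,
$$Y\text{ is a child of }v\ \Longrightarrow\ X\text{ is a child of }u\text{ and a parent of }Y.\tag{3}$$
Taking probabilities gives the Laplacian comparison (cf. [12])
$$q(v)\ge q(u).\tag{4}$$

**Step 1: ranks.** Call a node $u$ in a layer $t\ge2$ *open* if $q(u)\le1/2$. Define its rank by
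$$\rho(u)=\begin{cases}\Delta&\text{if $u$ is not open,}\\ 2&\text{if $u$ is open, has degree 2 and lies on a 4-cycle,}\\ p(u)&\text{otherwise.}\end{cases}$$
Then $p(u)\le\rho(u)\le\Delta$. We claim:

- **(R1)** every child $v$ of $u$ has $\rho(v)\ge\rho(u)$;
- **(R2)** at most $p(u)$ children of $u$ have rank $\rho(u)$.

For (R1), we may assume that $v$ is open, so $u$ is open by (4). If $u$ has degree 2 and lies on a 4-cycle, that cycle contains $v$ and the parent of $u$. Its fourth node is a second parent of $v$, so $\rho(v)\ge2$.

Otherwise $\rho(u)=p(u)$. If $uv$ has type (b), then $d_u=4$ and $d_v=2$, so $\rho(v)=2\ge p(u)$. In the other two types, a matching in $H_{uv}$ covers at least $p(u)-1$ parents of $u$. Their partners are parents of $v$ other than $u$, so $p(v)\ge p(u)$.

For (R2), we may assume $d_u>2p(u)$, so $\rho(u)=p(u)$. Let $v$ be a child of the same rank, so $p(v)\le p(u)$. We first find a parent $a$ of $u$ whose only common neighbor with $v$ is $u$.

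- If $p(u)=1$, take its parent. Every common neighbor of $a$ and $v$ is a parent of $v$, and $p(v)=1$.
- If $p(u)\ge2$, then $d_u\ge5$, so $uv$ has type (a). If all parents of $u$ were matched in $H_{uv}$, we would have $p(v)\ge p(u)+1$. Take an unmatched one.

Now $v$ is an isolated node of $H_{au}$. At most one neighbor of $u$ is isolated there, unless $d_a=2$ and $d_u=4$. That exception would give $q(a)\ge1/2>q(u)$, contrary to (4). Each parent thus accounts for at most one $v$, which proves (R2).

**Step 2: $|L_t|\le Cbt^{D-1}$ for $w\ge4$.** For $t\ge2$, let $e_j(t)$ be the sum of $p(u)$ over the nodes $u\in L_t$ of rank $j$. It counts the edges that reach those nodes from $L_{t-1}$. By (R1) and (R2),
$$e_j(t+1)\le e_j(t)+\Delta\sum_{i<j}e_i(t),\tag{5}$$
where the last term bounds the edges coming from lower ranks. Induction on $j$ gives $e_j(t)\le Cbt^{j-1}$.

An open constraint has rank at most $\max\{2,D\}$, which equals $D$ here. The number $o(t)$ of open nodes in $L_t$ is therefore at most $Cbt^{D-1}$ for even $t$. For odd $t\ge3$, (4) gives $o(t)\le w\,o(t-1)$.

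A node $u$ that is not open has at most $p(u)-1\le(1-1/\Delta)p(u)$ children. Hence $e(t)=\sum_je_j(t)$ obeys a contracting recurrence, as in [18]:
$$e(t+1)\le(1-1/\Delta)\,e(t)+\Delta\,o(t).$$
It follows that $|L_t|\le e(t)\le Cbt^{D-1}$.

**Step 3: $|L_t|\le Cb$ for $w=3$.** By the argument of Step 2, it suffices to show $e_2(t)\le Cb$. By (R1) and (R2), the nodes of rank 1 form at most $|L_2|$ disjoint outward paths $u_0u_1\dots u_\ell$ with $u_0\in L_2$. By (4), degrees do not increase along such a path. They are at most 3 because $u_0$ is a constraint.

Suppose $2\le i<\ell$ and $u_i$ has a child $v_i\ne u_{i+1}$. Then $u_{i-2},u_{i-1},u_i$ all have degree 3, and the first two also have off-path children $v_{i-2},v_{i-1}$. Let $j\in\{i-1,i\}$. The node $u_{j+1}$ has a single parent, so it is isolated in $H_{u_{j-1}u_j}$. By Lemma A.1, $v_j$ is not isolated there, and its only possible neighbor is $v_{j-1}$.

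Thus $v_{i-1}$ and $v_i$ each have at least two parents, and $v_i$ is a child of $v_{i-1}$. One of them is a constraint and so has $q\ge2/3$. By (4), $v_i$ is not open.

Only $u_0,u_1,u_\ell$ can therefore have children of rank 2. Over all layers together, at most $6|L_2|$ edges lead from rank 1 to rank 2. The count behind (5) gives $e_2(t)\le e_2(2)+6|L_2|\le Cb$.

**Step 4: $|L_t|\le CS/t$.** We use an operator that preserves monotone functions together with (R2). Ingredients of this kind also underlie the doubling theorem of [2].

For a function $g$ on the layers $t\ge2$, put
$$Ag(u)=\frac1{d_u}\sum_{v\text{ child of }u}\frac{g(v)}{q(v)}.$$
Let $A_0$ be the same operator with the sum restricted to children of rank $\rho(u)$. Counting edges gives $\sum_{u\in L_t}d_uAg(u)=\sum_{v\in L_{t+1}}d_vg(v)$, and hence
$$\sigma_n:=\sum_{v\in L_{n+2}}d_v=\sum_{u\in L_2}d_u\,A^n\mathbf 1(u).$$

Call $g\ge0$ *decreasing* if $g(v)\le g(u)$ whenever $v$ is a child of $u$. For such $g$, the function $h=g/q$ is decreasing by (4). By (3),
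$$Ag(v)=\mathbb E\big[h(Y);\,Y\text{ child of }v\big]\le\mathbb E\big[h(X);\,X\text{ child of }u\big]=Ag(u),$$
so $Ag$ is decreasing. By (R2) we also have $A_0g(u)\le p(u)h(u)/d_u=g(u)$.

Expand $A^n\mathbf 1(u)$ as a weighted sum over outward paths of length $n$. By (R1), each path has at least $n-\Delta$ steps that preserve the rank. Since every $A^{n-i}\mathbf 1$ is decreasing,
$$(n-\Delta)\,A^n\mathbf 1\le\sum_{i=1}^nA^{i-1}A_0A^{n-i}\mathbf 1\le n\,A^{n-1}\mathbf 1.$$
Thus $\sigma_n/\binom n\Delta$ is non-increasing for $n\ge\Delta$, and
$$2S\ge\sum_{j=\Delta}^n\sigma_j\ge\sigma_n\frac{\binom{n+1}{\Delta+1}}{\binom n\Delta}=\sigma_n\,\frac{n+1}{\Delta+1}.$$
This proves the bound for $t\ge\Delta+2$. For smaller $t$, use $|L_t|\le S$.

**Step 5: treewidth.** The minimum of the two bounds is at most their geometric mean with weights $1/D$ and $1-1/D$, which is $Cb^{1/D}S^{1-1/D}$. This also bounds $|L_0|=b\le S$. The sets $L_t\cup L_{t+1}$ form a path decomposition.

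For a general factor graph, repeatedly delete nodes of degree at most 1. All 4-cycles survive and degrees only decrease, so by (1) no surviving edge loses curvature. Apply the bound to each component of the resulting 2-core. Restoring the deleted nodes leaves the treewidth at most the larger of 1 and that of the core. ∎

#### Lemma 3.3 (all encodings have linear treewidth)

The passage from small width to product sets comes from knowledge compilation, as in [11]. We combine it with the standard method of adding a few fresh random constraints [8].

*Proof.* Put $\eta=(\alpha-1)/3$. For a large constant $K$ and a small constant $\beta>0$, w.h.p.:

- **(P1)** for every set $U$ of at most $N/K$ variables, at most $(1+\eta)|U|$ clauses contain two or more variables of $U$;
- **(P2)** every set of at most $\beta N$ variables meets fewer than $\eta N$ clauses.

Indeed, with $m_s=\lceil(1+\eta)s\rceil$, (P1) fails with probability at most
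$$\sum_{1\le s\le N/K}\binom Ns\binom M{m_s}\Big(\frac{ks}N\Big)^{2m_s}\le\sum_{1\le s\le N/K}\big[C(s/N)^\eta\big]^s=o(1).$$
Property (P2) fails with probability at most $2^{N+M}(k\beta)^{\eta N}=o(1)$.

Fix a formula $\Phi$ with these properties that has an encoding of treewidth at most $\delta N$. In a rooted tree decomposition, repeatedly delete a lowest bag whose subtree contains more than $N/K$ of the remaining original variables, and set that subtree aside. At most $K$ bags are deleted. Replace each deleted constraint by its variables. This gives a set $W$ of at most $wK(\delta N+1)$ variables whose removal leaves at most $N/K$ original variables in each component.

Partition the original variables into *blocks* according to these components, with singleton blocks for those in $W$. For an assignment $\tau$ of $W$, let $R_\tau$ be the set of $x$ that extend to a solution of the encoding agreeing with $\tau$. Each $R_\tau$ is a Cartesian product over the blocks, and their union is the solution set of $\Phi$.

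By (P1), at least $M-(1+\eta)N\ge\eta N$ clauses have their $k$ variables in $k$ different blocks. Suppose $R_\tau\neq\emptyset$. Each such clause has a literal that is true on all of $R_\tau$, since otherwise we could falsify its literals block by block. By (P2), more than $\beta N$ variables are constant on $R_\tau$. For large $N$, a fresh random clause is therefore false on all of $R_\tau$ with probability at least $(\beta/4)^k$.

Fix $\alpha'\in(\alpha,\alpha_c(k))$ and add fresh clauses until the density is $\alpha'$. The result is satisfiable with conditional probability at most
$$2^{wK(\delta N+1)}\big(1-(\beta/4)^k\big)^{(\alpha'-\alpha)N-1},$$
which tends to $0$ for a small constant $\delta$. A random formula of density $\alpha'$ is satisfiable w.h.p., so the formulas $\Phi$ considered above have total probability $o(1)$. ∎

#### Theorem 3.4 (the lower bound)

*Proof.* Lemma 3.3 and Theorem 3.2 give $cN\le(B+1)^{1/D}S^{1-1/D}$, which is the first claim. By Step 5, some component of the 2-core has a layer $L_t$ with $\Omega(N)$ nodes. If $t\ge1$, then $(B+1)t^{D-1}\ge cN$, and distances in the core equal those in $G$. If $t=0$, then $B+1=\Omega(N)$ and the diameter bound is trivial. ∎

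### A.3 Details on the constructions

We first split long clauses and replace each variable with more than three occurrences by a cycle of implications among its copies [17]. This gives a CNF encoding $\Phi'$ of size $O(n)$ whose factor graph $G'$ has maximum degree 3.

Let $\mathcal X$ be either a $D$-dimensional torus made of unit cubes, or a surface obtained by gluing unit squares by translations (then $D=2$). Call the cubes or squares *cells*. A *routing* of $G'$ maps its nodes to cells and its edges to walks that cross facets between cells. Its *load* is the largest number of times that a cell is used.

**Lemma A.3.** *Suppose $D\ge2$ and $G'$ has a routing of load $O(1)$. Then, for an even constant $\lambda\ge6$, the grid obtained by dividing each cell into $\lambda^D$ cubes is the factor graph of an encoding of $\Phi'$. Its variables are the sites of even coordinate sum, including all corners of cells.*

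*Proof.* Draw $G'$ along the routing, so that edges cross facets at distinct points from a fixed finite list of rational points. Each cell contains $O(1)$ nodes and arcs. For $D\ge3$ the drawing can be made without crossings, and for $D=2$ with $O(1)$ crossings per cell.

Edges can be subdivided without changing the encoded formula. If a clause contains the literal $y_0$, replace it by a new variable $y_m$ and add the clauses $y_{i-1}\vee\neg y_i$ for $1\le i\le m$. This turns the edge into a path of length $2m+1$.

For $D=2$, use subdivision to put new variables next to each crossing, and insert Lichtenstein's gadget [10]. This is a fixed planar 3-CNF with variables $a,b,a',b'$ in that order on its outer face, which encodes $a=a'$ and $b=b'$. Implication cycles that follow the cyclic order at each variable restore maximum degree 3 without crossings.

Each cell now contains one of finitely many embedded graphs of maximum degree 3. Each of these can be redrawn along a sufficiently fine grid, with the same facet points, internally disjoint paths, variables on even sites and clauses on odd sites. Choose one even resolution for all of them, and then refine it by a factor of 3. Parities are preserved, the drawing becomes an induced subgraph, and every unused site has an unused neighbor. By the subdivision rule, the drawing carries a CNF encoding of $\Phi'$.

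Fix every unused variable to true, as part of each adjacent constraint. Add to each used clause the negations of its unused neighbors. Give each unused odd site the disjunction of all its neighbors, which is automatically true. ∎

#### Theorem 4.1 (flat and almost flat encodings)

*Proof of (1).* Choose $L=O(n^{1/(D-1)})$ so that the nodes of $G'$ fit into distinct cells of the layer $[L]^{D-1}\times\{0\}$ of a torus of side $2DL+1$. By König's edge-coloring theorem [5], the edges of $G'$ split into three matchings. Each defines an involution of $[L]^{D-1}$.

Any permutation of this mesh can be carried out in at most $2DL$ rounds of disjoint swaps of adjacent tokens [1]. Trace round $j$ in layer $j$, and after the last round descend straight to layer $0$. This is a routing of load $O(1)$.

Lemma A.3 gives an encoding of size $O(L^D)=O(n^{D/(D-1)})$ on a grid torus of even side at least 6. All degrees are $2D$, and each $H_{uv}$ is a matching with $2D-2$ edges. By (1), $\kappa=0$. ∎

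*Proof of (2).* Rounding down, assume $b=2^m$. Take a square *tile* for each $s\in\{0,1\}^m$. Glue its right side to the left side of the tile of the cyclic shift of $s$. Glue its top to the bottom of the tile obtained by flipping the first bit of $s$.

Distribute the nodes of $G'$ evenly among the tiles. By König's theorem, the edges of $G'$, directed from variables to clauses, split into $O(n/b)$ partial permutations of the tiles. By Beneš's theorem [4], any permutation of $\{0,1\}^m$ is a product of $2m-1$ permutations, each changing only one coordinate, in the order $1,\dots,m,\dots,1$. Interleaving these with cyclic shifts gives $O(m)$ rounds. Each round is a permutation in which every token stays or crosses one side. Every tile is therefore visited $O(nm/b)$ times in total.

Divide each tile into $L\times L$ cells, with $L=\lceil Cnm/b\rceil$. Give each crossing of a side its own position on that side. Give each node of $G'$, and each passage through a tile, its own diagonal cell of the tile. Connect consecutive points of a route along one row and one column. Each row and each column is then used $O(1)$ times, so the load is $O(1)$.

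Lemma A.3 gives an encoding of size $O(bL^2)=O(n^2\log^2b\,/\,b)$. Tile corners are variables, so all constraints have degree 4. Every edge at distance more than 2 from the tile corners has the same surroundings as an edge of $\mathbb Z^2$, and so has $\kappa=0$. Only $O(b)$ edges remain. ∎

#### Corollary 4.2 (the price of a given average curvature)

*Proof.* If $B=0$, Theorem 3.4 gives a contradiction for $w=3$, and $S\ge cN^{D/(D-1)}$ for $w\ge4$. If $B\ge1$, Lemma A.2 gives $B+1\le C\varepsilon S$, so $S\ge cN\varepsilon^{-1/D}$. These imply all the lower bounds.

For the upper bounds, note that $\kappa>-2$. Any encoding can thus be brought to $\kappa^-\le\varepsilon$ by appending a flat cycle of implications on $O(B/\varepsilon)$ new variables. Applied to $\Phi'$, this gives size $O(N/\varepsilon)$.

For $w\ge4$ and $\varepsilon\ge N^{-2}$, put $n=kM$ and $b=\lceil\sqrt\varepsilon\,n\log n\rceil$. If $b\le n$, pad the encoding of Theorem 4.1(2) in the same way. Its size is
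$$O\big(n^2\log^2n\,/\,b+b/\varepsilon\big)=O\big(N\varepsilon^{-1/2}\log N\big).$$
If $b>n$, then $N/\varepsilon$ already satisfies this bound. The bound $O(N^{D/(D-1)})$ is Theorem 4.1(1). ∎
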